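# Finding the Variants That a Genome-Wide Scan Misses: Minimax Limits of Knowledge Integration from a Hit List

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge Integration Quantile Regression (Wang et al., 2024) supplements a cohort of size $n$ with the list of variants that were marginally significant in a larger study. We determine, up to constants, how much any method can gain from such a list. We consider sub-Gaussian linear models in which the mean and the quantile share a slope of norm at most $R\le1$, and the correlation matrix of the $d$ variants has eigenvalues in $[\kappa,1/\kappa]$. Nonzero effects have size at least $a$, a small fraction of $R$. The list has $m\ge R/a$ entries and includes every marginal covariance above $t$.

If $t\ge\kappa a$, exact selection needs $n\asymp a^{-2}\log d$, as it does without a list. If $t\le(1-\varepsilon)\kappa a$, it needs $n\asymp a^{-2}(\log m+R^2\log d)$. This falls to $a^{-2}\log m$ once a genotype reference panel reaches the order $R^2a^{-2}\log d$. The cohort size is then free of $d$, even if only one true variant is listed. The procedure attaining these bounds uses exhaustive search, and we give a polynomial-time one for a known correlation matrix. We also find the minimax estimation rate. Finally, when $t/a$ is a constant below $\kappa$ and $d$ is large, enlarging the list without responses to cover all true variants multiplies its size by $\exp\{\Theta(\log^2(R/a))\}$ in the worst case.

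**Keywords:** GWAS; Linkage disequilibrium; Minimax lower bound; Oracle property; Prior information; Variable selection

## 1 Introduction

A cohort of a few thousand people has little power against half a million genetic variants. Large genome-wide association studies (GWAS) have far more, and they publish their hits. Wang et al. (2024) combine the two sources through Knowledge Integration Quantile Regression (KIQR), an extension of the prior LASSO of Jiang et al. (2016). Their prior set $S_p$ consists of published hits for body mass index, and their aim is to discover variants outside it.

For $s$ true variants, their theory gives the estimation rate $\sqrt{s\log d/n}$ and an oracle property for effects above that rate. They remark that a good prior should reduce the bound. Without a prior, the optimal orders are $\sqrt{s\log(ed/s)/n}$ for estimation (Raskutti et al., 2011) and $\sqrt{\log d/n}$ for the smallest selectable effect (Wainwright, 2009). Tan et al. (2022) reach the latter in quantile regression under further conditions. We ask how far a hit list can lower these benchmarks.

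Existing theory does not answer this question, because a hit list records *marginal* associations while the target is a *joint* model. Correlation between variants, known as linkage disequilibrium (LD), can cancel the marginal effect of a true variant. Guarantees for partly known supports (Vaswani and Lu, 2010; Friedlander et al., 2012) depend on the overlap between the prior set and the truth, and omitted variables must still be sought among all $d$ candidates. Guarantees for marginal screening exclude cancellation by assumption (Fan and Lv, 2008; Genovese et al., 2012).

We allow arbitrary cancellation. Under the assumptions of Section 4, which include a common slope for the mean and the quantile, we obtain three conclusions.

1. **Without a reference panel, the list may be worth only a constant factor.** When the slope may have norm of order one, no method improves the order of either benchmark, even if the external study is infinitely large. This applies to KIQR with any tuning.
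2. **With a panel, the dimension can be removed from the cohort size.** We find the optimal orders of both sample sizes. The list threshold at which this becomes possible is $t=\kappa a$, with the exact constant.
3. **The list cannot always be turned into a small, complete prior set.** For $s$ effects of comparable size, a set built without responses may need $s^{c\log s}$ entries to contain them all. The order of this exponent is sharp.

Two lines of work are closest to ours. Jin et al. (2014) and Li et al. (2019) use connected sets in a correlation graph to recover marginally invisible variables. They have no external list, and their requirements grow with $\log d$. Li et al. (2022) give minimax estimation rates from a full vector of marginal statistics and a reference panel, and show that the panel's error grows with the norm of the slope. We observe only which statistics were large, and our main target is exact selection. We know of no earlier minimax analysis of this problem.

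Section 2 describes the model and the procedures, and Section 3 gives three examples. Section 4 states the results and Section 5 discusses their scope. Proofs follow the references.

## 2 Knowledge Integration from a Hit List

### 2.1 Model

The cohort consists of $n$ independent copies of $(x,y)$, where $x\in\mathbb R^d$ and
$$y=\mu+x^\top\beta+\epsilon,\qquad P(\epsilon\le0\mid x)=\tau .$$
The reference panel consists of $M\ge0$ further independent copies of $x$. Write
$$S=\operatorname{supp}(\beta),\qquad \Sigma=\operatorname{Cov}(x),\qquad \rho=\Sigma\beta .$$
If $E(\epsilon\mid x)$ is constant, then $\rho_j=\operatorname{Cov}(x_j,y)$, the quantity that a GWAS tests. A *hit list at level $t$* is a given set $S_p$, of size $m$, such that
$$|\rho_j|\le t\quad\text{for all }j\notin S_p. \tag{1}$$
It may contain false hits, and it carries no signs or effect sizes.

The eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$ and $\|\beta\|\le R$. For selection, nonzero effects have size at least $a$, so $|S|$ is at most
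$$q=R^2/a^2 .$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The *LD graph* $G_\delta$ joins $j\ne k$ when $|\Sigma_{jk}|>\delta$. Its degrees are at most $(\kappa\delta)^{-2}$, because each row of $\Sigma$ has norm at most $1/\kappa$.

### 2.2 Estimators

We first move the covariates of half the cohort into the panel. In both samples we then replace disjoint pairs of observations by their differences divided by $\sqrt2$. This removes the means and preserves $\Sigma$. It leaves regression data $\mathbf y=X\beta+\mathbf e$ with $n'\asymp n$ rows, and an independent sample second-moment matrix $\Gamma$ based on $M'\asymp n+M$ rows.

Suppose that $t\le(1-\varepsilon)\kappa a$, and put $\eta=\varepsilon\kappa/8$. Let $\mathcal F$ be the set of $b\in\mathbb R^d$ with $\|b\|\le2R$ such that
$$|b_j|\ge(1-\eta)a\ \text{ on }\operatorname{supp}(b),\qquad |(\Gamma b)_j|\le t+2\eta a\ \text{ on }\operatorname{supp}(b)\setminus S_p .$$
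Thus an unlisted variant may enter only if the fitted model explains why the GWAS missed it. Our selector is the support of
$$\hat\beta\in\arg\min_{b\in\mathcal F}\|\mathbf y-Xb\|^2. \tag{2}$$

For estimation without a minimum effect size, put $\hat\rho_j=X_j^\top\mathbf y/n'$ on $S_p$ and $\hat\rho_j=0$ elsewhere, and use
$$\tilde\beta\in\arg\min\{b^\top\Gamma b-2\hat\rho^\top b:\ |\operatorname{supp}(b)|\le s,\ \|b\|\le R\}. \tag{3}$$

### 2.3 Computation

Both estimators search over supports. When $\Sigma$ is known, selection can be done in polynomial time by repeatedly adding the variants that the current fit predicts to have a marginal association. The prediction formula is the one used in conditional analysis and in imputation of summary statistics (Yang et al., 2012; Pasaniuc et al., 2014).

**Algorithm 1** (error probability $\alpha$).

1. Set $K=S_p$ and $l_0=\lceil8(\varepsilon\kappa)^{-2}\log\{3q/(\kappa^2\alpha)\}\rceil$. Form $l_0$ disjoint batches of $n_0=\lfloor n'/(2l_0)\rfloor$ rows.
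2. For each batch in turn, let $\bar\rho_K$ be the batch average of $x_Ky$. Compute $\hat\pi=\Sigma_{\cdot K}\Sigma_{KK}^{-1}\bar\rho_K$, and add to $K$ every $j$ with $|\hat\pi_j|>\eta a$.
3. Compute $\bar\rho_K$ from the unused rows. Select the coordinates of $\Sigma_{KK}^{-1}\bar\rho_K$ that exceed $a/2$ in absolute value.

## 3 Examples

In each example $x\sim N(0,\Sigma)$, and $\epsilon$ is an independent normal variable with variance one and $\tau$-quantile zero. We call these *Gaussian models*. They satisfy assumptions (A1)–(A3) of Wang et al. (2024).

### 3.1 Example 1: one strong variant

Let $w=\min(1-\kappa,1/2)$. For vectors $\xi,v$ indexed by $\{2,\dots,d\}$ with $\|\xi\|\le w$ and $\|v\|\le wR/2$, take
$$\Sigma=\begin{pmatrix}1&\xi^\top\\ \xi&I\end{pmatrix},\qquad \beta=\begin{pmatrix}R/2\\ v\end{pmatrix},\qquad\text{so that}\qquad\rho=\begin{pmatrix}R/2+\xi^\top v\\ R\xi/2+v\end{pmatrix}.$$
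The eigenvalues are $1$ and $1\pm\|\xi\|$. Each of the following families satisfies (1) with $S_p=\{1,\dots,m\}$.

* **(i)** $\xi=-2v/R$. Then $\rho_j=0$ for all $j\ge2$, so the first variant masks all the others. The law of each pair $(x_j,y)$ depends on $v$ only through $\|v\|$.
* **(ii)** $\xi_j=w/\sqrt{m-1}$ for $2\le j\le m$ and $\xi_j=0$ otherwise, with $v\ge0$ supported on $\{2,\dots,m\}$. If $t<wR/(2\sqrt m)$, the list has no false hits.
* **(iii)** $\xi=0$ and $\|v\|_\infty\le t$.

### 3.2 Example 2: cancelling pairs

Group the variants into $\lfloor d/2\rfloor$ independent pairs, each with correlation $1-\kappa$. A leftover variant is independent of the rest. Let $\beta$ equal $(a,-a)$ on one pair and zero elsewhere. Then $\rho=\kappa\beta$, so every list satisfies (1) when $t\ge\kappa a$.

### 3.3 Example 3: a tree of masked variants

Let $t=\theta a$ with $0<\theta<1$, and put $\nu=1-\kappa$. Fix a power of two $\omega\ge4/(\nu\theta)^2$ and a depth $h\ge1$. Arrange disjoint blocks of variants in a tree. A block $B$ at level $l\in\{0,\dots,h\}$ has $p_l=\omega^{h-l}$ variants and $p_l-1$ children $B_1,\dots,B_{p_l-1}$. The leaves are therefore single variants.

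Give each block an orthonormal Hadamard basis $e_{B,0},\dots,e_{B,p_l-1}$, with entries $\pm p_l^{-1/2}$ and with $e_{B,0}$ positive. Define
$$\Sigma=I-\nu\sum_{B}\sum_{i\ge1}\big(e_{B,i}\,e_{B_i,0}^\top+e_{B_i,0}\,e_{B,i}^\top\big).$$
Each basis vector belongs to at most one pair, and paired vectors have disjoint supports. Hence $\Sigma$ has unit diagonal and eigenvalues $1$ and $1\pm\nu$.

Take a path $B^0,\dots,B^h$ from the root to a leaf, where $B^{l+1}$ is child number $i_l$ of $B^l$. Set
$$\beta=2a\sum_{l=0}^h\sqrt{p_l}\,e_{B^l,0}+\frac{2a}{\nu}\sum_{l=0}^{h-1}\sqrt{p_{l+1}}\,e_{B^l,i_l}.$$
Multiplying by $\Sigma$ one pair at a time gives
$$\rho=2a\sqrt{p_0}\,e_{B^0,0}+2a(\nu^{-1}-\nu)\sum_{l=0}^{h-1}\sqrt{p_{l+1}}\,e_{B^l,i_l}.$$
In both displays, the entries of the last term are at most $2a/(\nu\sqrt\omega)\le t$ in absolute value. So $\beta$ has at most $2\omega^h$ nonzero entries, all in $[a,3a]$. The set $\{j:|\rho_j|>t\}$ is the root block, whichever path was chosen.

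## 4 Theoretical Properties

Fix $\kappa,\varepsilon,\alpha\in(0,1)$ and $K_0\ge1/\kappa$. The positive constants $c$, $C$ and $C_1$ depend only on these numbers unless stated otherwise. Throughout, $8\le m\le d$. Procedures may use the numerical bounds in the following assumptions.

* **(B1)** $\Sigma$ has unit diagonal and eigenvalues in $[\kappa,1/\kappa]$. For all $v$, $E\exp\{v^\top(x-Ex)\}\le\exp(K_0\|v\|^2)$.
* **(B2)** For some number $\bar\epsilon$ and all real $u$, $E[\exp\{u(\epsilon-\bar\epsilon)\}\mid x]\le\exp(K_0u^2)$.
* **(B3)** $\|\beta\|\le R\le1$.
* **(B4)** The list satisfies (1).
* **(B5)** $|\beta_j|\ge a$ for $j\in S$, where $0<a\le R$.

Assumption (B2) implies $E(\epsilon\mid x)=\bar\epsilon$, so the mean and the $\tau$-quantile have the same slope.

**Theorem 1 (lower bounds).** *Let $a\le wR/2$. In each of the following cases, every selector $\hat S$ has $P(\hat S\ne S)\ge1/4$ under some Gaussian model satisfying (B1)–(B5):*

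* *(a) $n\le c\,a^{-2}\log m$;*
* *(b) $t\ge\kappa a$ and $n\le c\,a^{-2}\log d$;*
* *(c) $n+M\le c\,q\log d$.*

*In (a) and (b), the selector may know $\Sigma$. In (c), it may know the law of $(x_j,y)$ for every $j$.*

**Theorem 2 (oracle property).** *Assume (B1)–(B5) and*
$$t\le(1-\varepsilon)\kappa a,\qquad n\ge C_1a^{-2}\log(mq),\qquad n+M\ge C_1q\log d .$$
*With probability at least $1-\alpha$, the estimator (2) has support $S$ and equals the least squares estimator on $S$.*

On this event, refitting by quantile regression gives the oracle quantile estimator. Let $n^*$ be the smallest cohort size at which some selector is correct with probability at least $0.9$ under every model satisfying (B1)–(B5).

**Corollary 1.** *If $a\le wR/2$ and $m\ge R/a$, then $n^*$ has the following order.*

| List | Panel | Order of $n^*$ |
|---|---|---|
| $t\ge\kappa a$ | any $M$ | $a^{-2}\log d$ |
| $t\le(1-\varepsilon)\kappa a$ | $M\le cq\log d$ | $a^{-2}(\log m+R^2\log d)$ |
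| $t\le(1-\varepsilon)\kappa a$ | $M\ge Cq\log d$ | $a^{-2}\log m$ |

**Remark 1.** The last row allows $\log d$ to be far larger than $n$. It covers Example 1(i), where only one true variant has any marginal association. The reason is that, when $t<\kappa a$, a group of true variants cannot mask itself, so it must be connected to the list in the LD graph. Estimating that graph entry by entry would use a panel of order $q^2\log d$. Theorem 2 avoids this and attains the optimal order $q\log d$.

**Theorem 3 (polynomial time).** *Assume (B1)–(B5), with $\Sigma$ known, $t\le(1-\varepsilon)\kappa a$ and $n\ge C_1a^{-2}\log(mq)$. Then Algorithm 1 returns $S$ with probability at least $1-\alpha$, for every $d$.*

**Remark 2.** Consider an independent GWAS of size $N\ge C\log d$ from the same population, and let $t=C\sqrt{\log d/N}$. By Lemma 1 below, all its marginal covariances are within $t/3$ of the truth with probability at least $1-\alpha$. Thresholding them at $2t/3$ then gives (B4), with at most $9R^2/(\kappa t)^2$ hits. Thus $N\ge Ca^{-2}\log d$ meets the condition on $t$. Theorems 2 and 3 use (1) only for $j\in S$, so null variants may be pruned from the list.

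We next drop the minimum effect size.

**Theorem 4 (estimation).** *Let $s\ge2$ and $m\ge4s$. Consider all models satisfying (B1)–(B4) with $|S|\le s$, and put*
$$\psi=\min\left\{R^2,\ \ \frac{s\log(ed/s)}{n},\ \ \frac{s\log(em/s)}{n}+st^2+\frac{R^2s\log(ed/s)}{n+M}\right\}.$$
*Some estimator has squared error at most $C\psi$ with probability at least $1-\alpha$ under every such model. Every estimator has squared error at least $c\psi$ with probability at least $1/4$ under some Gaussian model in this class.*

**Remark 3.** When $M=0$ and $R=1$, we have $\psi=\min\{1,s\log(ed/s)/n\}$ for every $t$ and $m$. KIQR uses no panel. Hence, for $d\ge s^2$, a hit list cannot improve the order of its rate $\sqrt{s\log d/n}$ uniformly over this class.

One might instead enlarge the list by LD neighbors until it contains $S$, and then pass it to an existing method. The next result gives the cost.

**Theorem 5 (size of a complete prior set).**

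*(a) Assume (B1), (B3)–(B5) and $t\le(1-\varepsilon)\kappa a$. Let $\delta=\varepsilon\kappa/(2q)$, and let $S_p^+$ consist of the variants within distance $h_0=\lceil8(\varepsilon\kappa^2)^{-2}\log q\rceil$ of $S_p$ in $G_\delta$. Then*
$$S\subseteq S_p^+\qquad\text{and}\qquad |S_p^+|\le m\exp\{C\log^2(eq)\}.$$

*(b) Let $t=\theta a$ for a fixed $\theta\in(0,1)$, and let $q,d\ge C$, with constants now also depending on $\theta$. There is a family of Gaussian models satisfying (B1)–(B5), with a common $\Sigma$, a common list of size at most $q$, and nonzero effects in $[a,3a]$, for which the following holds. Any set computed from the list, $\Sigma$ and the covariates that contains $S$ with probability at least $1/2$ under each model has expected size at least*
$$\tfrac12\exp\{c\min(\log^2q,\ \log d)\}.$$

**Remark 4.** Part (a) places no condition on the errors. For known $\Sigma$, it lets any quantile method run in a dimension whose logarithm is $O\{\log m+\log^2(eq)\}$. Part (b) shows that the square is unavoidable without responses. Algorithm 1 uses responses, and its working set has size at most $m(eq)^C$ with probability at least $1-\alpha$.

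The proofs use two groups of published facts.

**Lemma 1.** *Let $z_1,\dots,z_N$ be i.i.d. in $\mathbb R^p$ with $E\exp(v^\top z_1)\le\exp(A\|v\|^2)$ for all $v$, and let $u>0$. Each of the following holds with probability at least $1-2e^{-u}$, for an absolute constant $C$.*

* *(i) If $p+u\le N$, then $\|N^{-1}\sum_iz_iz_i^\top-Ez_1z_1^\top\|\le CA\sqrt{(p+u)/N}$ (Vershynin, 2012, Remark 5.40).*
* *(ii) $\|z_1\|\le C\sqrt{A(p+u)}$ (Hsu et al., 2012).*

**Lemma 2.**

* *(i) If $J\ge4$ laws each have Kullback–Leibler divergence at most $\frac14\log J$ from a common law, then every test between them has average error at least $1/4$ (Fano's inequality; Tsybakov, 2009, Chapter 2).*
* *(ii) If $p\ge4k$, there are $J\ge4$ subsets of $\{1,\dots,p\}$ of size $k$, with pairwise symmetric differences of size at least $k/2$ and $\log J\ge ck\log(ep/k)$ (Massart, 2007, Lemma 4.10; disjoint subsets ensure $J\ge4$).*

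## 5 Discussion

A hit list is informative through its omissions. A true variant that is absent must have been masked, and LD restricts where masking can occur. Using this fact requires enough genotypes to learn the relevant correlations, and these need no phenotypes.

Some link between the mean and the quantile, such as (B2), is necessary. Let $\tau\ne1/2$, let $z_\tau$ be the standard normal $\tau$-quantile, and let $a\le|z_\tau|/2$. Take independent random signs as covariates and $y=(1+ax_j/z_\tau)Z$, with $Z$ an independent standard normal variable. The quantile slope of $x_j$ is $a$, but every covariance with $y$ vanishes. The divergence from the model $y=Z$ is $O(a^2)$ per subject, so Lemma 2(i) forces $n\gtrsim a^{-2}\log d$. A list of mean associations therefore does not help to find such a variant.

Our sample sizes are optimal only up to constants, and the panel is assumed to come from the cohort's population. We do not know whether a polynomial-time method can attain the optimal cohort and panel sizes together.

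# Supplementary Materials

## A Theoretical Proofs

In the upper bounds, $(x,y)$ denotes a differenced observation. Differencing preserves the constants in (B1) and (B2). Since $R\le1$, the vector $(x,y)$ satisfies the hypothesis of Lemma 1 with $A\le C$. Generic constants do not depend on $C_1$, which is chosen last.

### A.1 Proof of Theorem 1

Relabel so that $S_p=\{1,\dots,m\}$. In Example 1, let $r=\|v\|$, and compare the law of all the data with that of the member $v=0$ of the same family.

In families (ii) and (iii), the design does not depend on $v$, so
$$\mathrm{KL}=nr^2/2. \tag{4}$$
In family (i), $\operatorname{tr}\Sigma=d$ and $\det\Sigma=1-4r^2/R^2\ge3/4$. Hence
$$\mathrm{KL}=-\frac{n+M}{2}\log\Big(1-\frac{4r^2}{R^2}\Big)+\frac{nr^2}{2}\le\frac{5(n+M)r^2}{R^2}. \tag{5}$$

For (a), use family (ii) with $v$ having a single nonzero entry, equal to $a$. This gives $m-1$ distinct supports. For (c), use family (i) in the same way, which gives $d-1$ supports. For (b), use the $\lfloor d/2\rfloor$ models of Example 2. Each has divergence $n\beta^\top\Sigma\beta/2=n\kappa a^2$ from the model with $\beta=0$.

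In each case Lemma 2(i) applies when $c$ is small. The extra information granted to the selector is constant within the family used. ∎

### A.2 Proof of Theorem 2

We assign a code length to each possible set of false selections, as in structured sparsity (Huang et al., 2011). The main step shows that membership in $\mathcal F$ bounds this length independently of $d$.

**Step 1: code lengths.** Since $\eta\le1/8$, every $b\in\mathcal F$ has at most $6q$ nonzero entries and satisfies $\|b\|_1\le5qa$. Put
$$\delta=\frac{\eta}{5q},\qquad W_0=m+\frac{7q}{(\kappa\delta)^2},\qquad W=\frac{50W_0}{\alpha}.$$
Then $1\le\log W\le C\log(mq)$.

Let $\mathcal D$ be the family of nonempty sets $D\subseteq S^c$ with $|D|\le6q$. Consider the subgraph of $G_\delta$ induced on $S\cup D$. Let $H(D)$ be the union of its components that meet neither $S$ nor $S_p$, and define
$$\ell(D)=|D|\log W+|H(D)|\log d .$$

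The elements of $D\setminus H(D)$ can be ordered so that each lies in $S_p$, or is adjacent to $S$ or to an earlier element. Each then has at most $W_0$ possible values. So at most $W_0^{k-i}d^i$ sets have $|D|=k$ and $|H(D)|=i$. It follows that
$$\sum_{D\in\mathcal D}e^{-\ell(D)}\le\sum_{k\ge1}\Big(\frac{\alpha}{50}\Big)^k\sum_{i\ge0}W_0^{-i}\le\frac{\alpha}{20}. \tag{6}$$
Let $\mathcal D_0=\{D\in\mathcal D:\ell(D)\le96q\log W\}$. All these objects are nonrandom.

**Step 2: a good event.** Let $\hat\beta^{o}$ be the least squares estimator on $S$, and let $\hat{\mathbf e}=\mathbf y-X\hat\beta^o$. Write $T=S\cup D$. We claim that the following hold together with probability at least $1-\alpha$.

* **(E1)** $\|(\Gamma-\Sigma)_{TT}\|^2\le C\{q+\ell(D)\}/M'$ for all $D\in\mathcal D$.
* **(E2)** The eigenvalues of $X_T^\top X_T/n'$ lie in $[\kappa/2,2/\kappa]$ for all $D\in\mathcal D_0\cup\{\emptyset\}$.
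* **(E3)** $\|X_D^\top\hat{\mathbf e}\|\le C\sqrt{n'\ell(D)}$ for all $D\in\mathcal D_0$.
* **(E4)** For all $j\in S$, both $|\hat\beta^o_j-\beta_j|$ and $|\{\Sigma(\hat\beta^o-\beta)\}_j|$ are at most $\eta a$.
* **(E5)** $\|(\Gamma-\Sigma)\hat\beta^o\|_\infty\le\eta a$.

Because $q\le a^{-2}$, the sample size conditions give
$$n'\ge cC_1q\log W,\qquad M'\ge cC_1q(\log W+\log d).$$
Apply Lemma 1(i) with $u=\ell(D)$, or with $u=\log W$ when $D$ is empty. By (6), (E1) and (E2) fail with total probability at most $3\alpha/10$.

Now condition on an $X$ satisfying (E2), and let $P_S$ be the projection onto the columns of $X_S$. By (B2), the vector $X_D^\top\hat{\mathbf e}=X_D^\top(I-P_S)\mathbf e$ satisfies the hypothesis of Lemma 1 with $A\le Cn'$. Its dimension is at most $\ell(D)$. Lemma 1(ii) and (6) show that (E3) fails with probability at most $\alpha/10$.

Each of the at most $2q$ variables in (E4) is conditionally sub-Gaussian with $A\le C/n'$. So (E4) fails with probability at most $4q\exp(-cna^2)\le\alpha/10$.

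On (E4), $\|\hat\beta^o\|\le R+\eta a\sqrt q\le2R$. Also, $\hat\beta^o$ is independent of $\Gamma$. If $\hat\beta^o\ne0$, apply Lemma 1(i) to the panel vectors $(x_j,x^\top\hat\beta^o/\|\hat\beta^o\|)$ with $u=\log(20d/\alpha)$. Outside an event of probability $\alpha/10$, the left side of (E5) is at most $CR\sqrt{\log d/M'}\le\eta a$. This proves the claim.

We work on this event from now on. By (B4), (B5), (E4) and (E5), $\hat\beta^o$ has support $S$ and belongs to $\mathcal F$.

**Step 3: feasible vectors have short codes.** Take $b\in\mathcal F$ with $b\ne\hat\beta^o$, and put
$$\Delta=b-\hat\beta^o,\qquad D=\operatorname{supp}(b)\setminus S,\qquad k=\|\Delta\|^2/a^2.$$
Then $|D|\le2k$ and $k\le16q$. Suppose that $D$ is nonempty, and write $H=H(D)$. We have
$$\Sigma_{HH}b_H=(\Gamma b)_H-\{(\Gamma-\Sigma)\hat\beta^o\}_H-\Sigma_{H,T\setminus H}\,b_{T\setminus H}-\{(\Gamma-\Sigma)\Delta\}_H .$$

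The entries of the first term on the right are at most $t+2\eta a$ in absolute value, since $H\subseteq\operatorname{supp}(b)\setminus S_p$. Those of the second are at most $\eta a$, by (E5). Those of the third are at most $\delta\|b\|_1\le\eta a$, since no edge joins $H$ to $T\setminus H$. Therefore
$$\kappa(1-\eta)a\sqrt{|H|}\le(t+4\eta a)\sqrt{|H|}+\|(\Gamma-\Sigma)_{TT}\|\,\|\Delta\|.$$

Since $t\le\kappa a-8\eta a$, this and (E1) give $|H|\le Ck\{q+\ell(D)\}/M'$. Using $M'\ge cC_1q\log d$ and $k\le16q$, we obtain, for large $C_1$,
$$|H|\log d\le\frac{C}{C_1}\{k+16\,\ell(D)\}\le k+\frac{\ell(D)}2 .$$
Hence $\ell(D)\le2k\log W+k+\ell(D)/2$, and so
$$\ell(D)\le6k\log W. \tag{7}$$
In particular, $D\in\mathcal D_0$.

**Step 4: comparison with the oracle.** We have $X_S^\top\hat{\mathbf e}=0$. Thus (E2), (E3) and (7) give
$$
\begin{aligned}
\|\mathbf y-Xb\|^2-\|\mathbf y-X\hat\beta^o\|^2
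&=\|X\Delta\|^2-2\Delta_D^\top X_D^\top\hat{\mathbf e}\\
&\ge n'\|\Delta\|^2\left(\frac\kappa2-C\sqrt{\frac{\log W}{n'a^2}}\right).
\end{aligned}
$$
This is positive for large $C_1$. If $D$ is empty, the difference is $\|X\Delta\|^2>0$ by (E2). So $\hat\beta^o$ is the unique minimizer in (2). ∎

**Proof of Corollary 1.** The condition $m\ge R/a$ gives $\log(mq)\le3\log m$. The last two rows follow from Theorem 2 and Theorem 1(a),(c). The lower bound in the first row is Theorem 1(b). For its upper bound, apply Theorem 2 with the list $\{1,\dots,d\}$ and $t=0$. ∎

### A.3 Proof of Theorem 3

We measure progress by the unexplained variance, as in analyses of forward selection (Das and Kempe, 2011). Condition on the current set $K\supseteq S_p$, and let $K^+$ be the next one. Put $\pi=E\hat\pi=\Sigma_{\cdot K}\Sigma_{KK}^{-1}\rho_K$.

The matrix $\Sigma_{\cdot K}\Sigma_{KK}^{-1}$ has norm at most $\kappa^{-2}$ and rank $|K|$. Also, $\operatorname{Var}(y\,v^\top x)\le C\|v\|^2$ for every $v$. Hence
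$$\operatorname{Var}(\hat\pi_j)\le C/n_0,\qquad E\|\hat\pi\|^2\le C(R^2+|K|/n_0).$$
Since $n_0\ge cC_1a^{-2}$, Markov's inequality gives, for large $C_1$,
$$E|K^+|\le2|K|+Cq. \tag{8}$$
By Chebyshev's inequality, each $j$ with $|\pi_j|>2\eta a$ lies in $K^+$ with probability at least $1/2$.

Let $V(K)$ be the minimum of $(\beta-b)^\top\Sigma(\beta-b)$ over $b$ supported on $K$, and let $b^K$ attain it. The vector $g=\Sigma(\beta-b^K)=\rho-\pi$ vanishes on $K$. With $H=S\setminus K$,
$$V(K)=g_H^\top\beta_H\ge\kappa\|\beta_H\|^2. \tag{9}$$

Let $U=\{j\in H:|\pi_j|>2\eta a\}$. For $j\in H\setminus U$, we have $|g_j|\le t+2\eta a\le(1-\varepsilon/2)\kappa|\beta_j|$. By (9),
$$V(K)\le\|g_U\|\sqrt{V(K)/\kappa}+(1-\varepsilon/2)V(K).$$
So $\|g_U\|^2\ge\varepsilon^2\kappa V(K)/4$. Adding $\kappa g_j$ to $b^K_j$ for each $j\in K^+$ shows that $V(K^+)\le V(K)-\kappa\|g_{K^+}\|^2$. Therefore
$$EV(K^+)\le(1-\varepsilon^2\kappa^2/8)\,V(K).$$

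Initially $V\le R^2/\kappa$. By (9), $V\ge\kappa a^2$ as long as $S\not\subseteq K$. The choice of $l_0$ thus gives $S\subseteq K$ at the end with probability at least $1-\alpha/3$.

By (8), the final set has $E|K|\le2^{l_0}(m+Cq)$. So $|K|\le m(eq)^C$ with probability at least $1-\alpha/3$.

On these two events, the last estimate is unbiased for $\beta_K$. Apply Lemma 1(i) to $((\Sigma_{KK}^{-1}x_K)_j,y)$ for each $j\in K$. With probability at least $1-\alpha/3$, all coordinate errors are at most $C\sqrt{\log(mq)/n}<a/2$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Fix a small constant $c_0$. If $\psi\ge c_0R^2$, the estimator $0$ suffices.

Otherwise, suppose first that $\psi$ equals its third expression. Then $s\log(em/s)\le c_0n$ and $s\log(ed/s)\le c_0(n+M)$. Apply Lemma 1(i), with union bounds over the subsets of $\{1,\dots,d\}$ and of $S_p$ of size at most $2s$. With probability at least $1-\alpha$, for all $|T|\le2s$,
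$$\|(\Gamma-\Sigma)_{TT}\|\le C\sqrt{\frac{s\log(ed/s)}{n+M}}\le\frac\kappa2,\qquad \|(\hat\rho-\rho)_{T\cap S_p}\|\le C\sqrt{\frac{s\log(em/s)}{n}} .$$

Let $\Delta=\tilde\beta-\beta$ and $T=S\cup\operatorname{supp}(\tilde\beta)$. Optimality in (3) gives $\Delta^\top\Gamma\Delta\le2\Delta^\top(\hat\rho-\Gamma\beta)$. Hence
$$\frac\kappa4\|\Delta\|\le\|(\hat\rho-\rho)_{T\cap S_p}\|+t\sqrt{2s}+R\,\|(\Gamma-\Sigma)_{TT}\|\le C\sqrt\psi .$$
If $\psi$ equals its second expression, use the same argument with the list $\{1,\dots,d\}$ and $t=0$.

**Lower bound.** Put $k=s-1$. In Example 1, take $v=r\mathbf 1_A/\sqrt k$, with $A$ ranging over the sets of Lemma 2(ii). Use $p=m-1$ in family (ii) and $p=d-1$ in the others.

Distinct slopes are at squared distance at least $r^2/2$. So an estimate with squared error below $r^2/8$ identifies $A$. By (4) and (5), Lemma 2(i) applies in families (ii), (iii) and (i), respectively, when $r^2$ is a small constant times
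$$\min\Big\{R^2,\frac{s\log(em/s)}n\Big\},\qquad \min\Big\{R^2,st^2,\frac{s\log(ed/s)}n\Big\},\qquad \min\Big\{R^2,\frac{R^2s\log(ed/s)}{n+M}\Big\}.$$
These choices respect the constraints on $v$. The largest of the three quantities is at least $\psi/3$. ∎

### A.5 Proof of Theorem 5

**(a)** We show that $\beta$ decays geometrically with distance from the list. This resembles the decay of inverses of band matrices (Demko et al., 1984).

For $l\ge0$, let $H_l$ be the set of true variants at distance greater than $l$ from $S_p$, and put $H_{-1}=S$. A variant $j\in H_l$ is unlisted and has no neighbor in $S\setminus H_{l-1}$. Since $\|\beta\|_1\le qa$,
$$|\Sigma_{j,H_{l-1}}\beta_{H_{l-1}}|\le t+\delta qa\le(1-\varepsilon/2)\kappa a .$$
Using $a\sqrt{|H_l|}\le\|\beta_{H_l}\|$, we get
$$\kappa\|\beta_{H_l}\|\le\|\Sigma_{H_lH_l}\beta_{H_l}\|\le(1-\varepsilon/2)\kappa\|\beta_{H_l}\|+\kappa^{-1}\|\beta_{H_{l-1}\setminus H_l}\|.$$
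It follows that
$$\|\beta_{H_{l-1}}\|^2\ge(1+\varepsilon^2\kappa^4/4)\,\|\beta_{H_l}\|^2.$$
The choice of $h_0$ gives $\|\beta_{H_{h_0}}\|^2<R^2/q=a^2$, so $H_{h_0}$ is empty. The degree bound gives $|S_p^+|\le m\{1+(\kappa\delta)^{-2}\}^{h_0}$, which proves the size bound.

**(b)** The tree of Example 3 has at most $(h+1)\omega^{h(h+1)/2}$ variants. Take the largest $h$ for which this number is at most $d$ and $18\omega^h\le q$. Add independent null variants to reach dimension $d$.

For large $q$ and $d$, we have $h\ge1$ and $h^2\ge c\min(\log^2q,\log d)$. Every path gives $\|\beta\|^2\le18\omega^ha^2\le R^2$, and the list is always the root block. The number of leaves is
$$\prod_{l=0}^{h-1}(p_l-1)\ge2^{-h}\omega^{h(h+1)/2}\ge\omega^{h^2/2}.$$

Each leaf is a true variant for its own path. A set computed without responses has the same distribution for all paths, so it contains each leaf with probability at least $1/2$. Its expected size is therefore at least $\omega^{h^2/2}/2$. ∎
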